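\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bg}{\mathbf{g}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title[Logarithmically Many Executions]{Conditions for Logarithmically Many Executions\\ in Dynamic Event-Triggered Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Girard's dynamic event triggering mechanism guarantees stability and a minimum inter-execution time, hence $O(T)$ executions up to time $T$. We show that executing earlier, at well chosen instants, can reduce this number to $O(\log T)$. The feedback, the zero-order hold, the Lyapunov inequality and the guaranteed minimum inter-execution time are unchanged. The new mechanism requires an exact model, of class $C^2$ near the origin, and input-to-state stability estimates of power type. The logarithmic bound holds in every dimension if the linearized plant has at most one unstable eigenvalue and the filter of the mechanism decays polynomially. The order $\log T$ and the threshold of one eigenvalue are both sharp. For planar plants with two unstable eigenvalues, the bound holds, also with suitable linear filters, if the linearized hold map is singular for some holding time. Otherwise, every nonzero solution that stays near the origin needs order $T$ executions. A sufficient condition is also given for any number of simple real unstable eigenvalues.
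\end{abstract}

\maketitle

\section{Introduction}

An event triggering mechanism (ETM) decides when the input of a sampled control loop is updated. The static ETM of Tabuada~\cite{tabuada} keeps a Lyapunov function decreasing. The dynamic ETM of Girard~\cite{girard} stores unused decrease in an internal variable and spends it later. The main result of~\cite{girard}, Theorem~3, states that the closed loop converges and has at least the minimum inter-execution time guaranteed for the static ETM. The number $N(T)$ of executions in $[0,T]$ is therefore $O(T)$. As Remark~1 of~\cite{girard} points out, the comparison between the two mechanisms concerns only the next execution.

Minimum inter-execution times have since been obtained in much wider settings and for less conservative rules~\cite{postoyan,liu,dolk,proskurnikov,ong}, recently also in infinite dimension~\cite{baloul}. Such guarantees again bound $N(T)$ linearly. The closest work to ours is that of Gleizer, Madnani and Mazo~\cite{gleizer}, from which we take the idea of treating a triggering time as a deadline and executing earlier for a long-term gain (see also the rollout approach of~\cite{antunes}). For linear systems, they nearly maximize the average inter-execution time under a static deadline. Their holding times lie in a finite set, so the gain is a constant factor. Very low transmission rates are known to be possible when the controller is designed to decode the timing of events~\cite{kofman,khojasteh}. Here the controller is given, and it only holds its last value.

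This paper improves the order of growth of $N(T)$. We use the time of Girard's rule as a deadline, which preserves the conclusions of his theorem. Before the deadline, a model-based planner uses the holding times as control variables. It steers the state to a point from which a constant input does not excite the unstable modes, and then holds the input for a long time. For loops that are $C^2$ near the origin and have stability estimates of power type, we obtain $N(T)=O(\log T)$ in two explicit cases:
\begin{itemize}
\item the linearized plant has at most one unstable eigenvalue and the filter decays polynomially, whatever the dimension and the feedback;
\item the plant is planar with two unstable eigenvalues, the linearized hold map is singular for some holding time, and the filter is not too fast (suitable linear filters are allowed).
\end{itemize}
Both follow from general reachability conditions on the linearization. Some condition is needed, since we also prove linear lower bounds that apply to all mechanisms. We are not aware of earlier logarithmic bounds in this setting.

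Section~\ref{sec:2} presents the mechanism and the main result, Theorem~\ref{th:main}. Section~\ref{sec:3} studies the reachability conditions and gives the lower bounds. Section~\ref{sec:4} treats two examples, including that of~\cite{tabuada,girard}.

\paragraph*{Notation}
We write $|\cdot|$ for the Euclidean norm and the induced matrix norm. A $\mathcal K_\infty$ function is a continuous increasing bijection of $[0,\infty)$. An eigenvalue is \emph{unstable} if its real part is strictly positive. Eigenvalues are counted with algebraic multiplicity. The letter $C$ denotes positive constants that may change from line to line.

\section{Triggering Mechanisms for Nonlinear Systems}
\label{sec:2}

Consider a plant $\dot x=f(x,u)$, $x\in\R^n$, with input $u(t)=k(x(t_i))$ on $[t_i,t_{i+1})$, where $0=t_0<t_1<\cdots$ are the execution times. With $F(x,\xi)=f(x,k(\xi))$ and $e(t)=x(t_i)-x(t)$, the closed loop is
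\[
\dot x=F(x,x+e).
\]
A \emph{hold from $\xi$} is the solution $\varphi(t,\xi)$ of $\dot x=F(x,\xi)$, $x(0)=\xi$.

\begin{assumption}\label{as:1}
The maps $f$ and $k$ are Lipschitz on compacts, and $F(0,0)=0$. There are a continuous, positive definite, radially unbounded function $V$, of class $C^1$ outside the origin, and $\alpha,\gamma\in\mathcal K_\infty$ such that
\begin{equation}\label{eq:iss}
\nabla V(x)\cdot F(x,x+e)\le-\alpha(|x|)+\gamma(|e|)\qquad(x\neq0,\ e\in\R^n).
\end{equation}
For some $p>0$ and all small $|x|$ and $r$,
\begin{equation}\label{eq:power}
V(x)\le C|x|^p,\qquad \gamma(r)\le Cr^p,\qquad \alpha(r)\ge r^p/C.
\end{equation}
\end{assumption}

The hypotheses of~\cite[Theorem 3]{girard}, where $V$ is smooth and $\alpha^{-1},\gamma$ are Lipschitz on compacts, imply \eqref{eq:power} with $p=1$. Quadratic estimates correspond to $p=2$. The bounds \eqref{eq:power} extend to any bounded range after enlarging $C$. The integrated form of \eqref{eq:iss} also holds along solutions that meet the origin: apply it on each interval where $x\ne0$, and note that its right-hand side is non-negative where $x=0$. We fix $\kappa>0$ such that $\alpha(|x|)\ge\kappa V(x)$ near the origin.

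If $x(t_i)=0$, the state remains at the origin, and no further execution takes place.

\subsection{Static and dynamic mechanisms}

Let $\sigma\in(0,1)$. The static ETM~\cite{tabuada} ends a hold from $\xi\neq0$ at the first time $\tau^s(\xi)$ at which $\gamma(|e|)\ge\sigma\alpha(|x|)$. For bounded $\xi$ and small $t$, we have $|e(t)|\le Ct|\xi|$. By \eqref{eq:power}, $\tau^s$ therefore has a positive lower bound on bounded sets.

The dynamic ETM~\cite{girard} has further parameters $\eta_0,\theta\ge0$ and a locally Lipschitz $\beta\in\mathcal K_\infty$. It runs the filter
\begin{equation}\label{eq:filter}
\dot\eta=-\beta(\eta)+\sigma\alpha(|x|)-\gamma(|e|),\qquad\eta(0)=\eta_0,
\end{equation}
and executes at
\begin{equation}\label{eq:deadline}
t^d_{i+1}=\inf\bigl\{t>t_i:\ \eta(t)+\theta\bigl(\sigma\alpha(|x(t)|)-\gamma(|e(t^-)|)\bigr)\le0\bigr\}.
\end{equation}
For initial conditions in a compact set $S$, the minimum inter-execution time established in~\cite[Theorem 3]{girard} is
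\[
\tau_S=\inf\bigl\{\tau^s(\xi):\ \xi\ne0,\ V(\xi)\le\max_SV+\eta_0\bigr\}.
\]

\subsection{Planned dynamic mechanisms}

Fix a number $\tau>0$ such that
\begin{equation}\label{eq:tau}
\tau^s(\xi)\ge\tau\quad\text{for all small }\xi\neq0.
\end{equation}
For instance, one can take $\tau=\tau_S$ if $S\ne\{0\}$ and $\tau_S$ is finite. We keep the filter \eqref{eq:filter}. At time $t_i$, a \emph{planner} proposes a holding time $h_i\in[\tau,\infty)$, and the next execution is
\begin{equation}\label{eq:rule}
t_{i+1}=\min\{t_i+h_i,\ t^d_{i+1}\}.
\end{equation}

\subsubsection{Stability analysis}
The arguments of~\cite{girard} apply to \eqref{eq:rule}. We recall them for completeness.

\begin{proposition}\label{pro:stab}
Under Assumption~\ref{as:1}, for every planner, every compact set $S$ and every $x(0)\in S$, the rule \eqref{eq:rule} gives $t_{i+1}-t_i\ge\min\{\tau,\tau_S\}>0$. Moreover, $\eta\ge0$, the function $W=V(x)+\eta$ satisfies (in integrated form)
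\begin{equation}\label{eq:W}
\dot W\le-(1-\sigma)\alpha(|x|)-\beta(\eta),
\end{equation}
and $(x(t),\eta(t))\to0$.
\end{proposition}

\begin{proof}
Suppose that $\eta(t_i)\ge0$ and $x(t_i)\ne0$. Before $t_i+\tau^s(x(t_i))$, the forcing term in \eqref{eq:filter} is positive, so $\eta$ is positive after $t_i$. Hence $t^d_{i+1}\ge t_i+\tau^s(x(t_i))$. Up to $t^d_{i+1}$ we have $\eta\ge0$. This is immediate if $\theta=0$, and follows from $\dot\eta\ge-\beta(\eta)-\eta/\theta$ if $\theta>0$. Adding \eqref{eq:iss} and \eqref{eq:filter} gives \eqref{eq:W}. By induction, $V(x(t))\le\max_SV+\eta_0$ and the bound on $t_{i+1}-t_i$ holds. The solution thus exists for all time. The right-hand side of \eqref{eq:W} is negative definite, so $W\to0$.
\end{proof}

\subsubsection{Short and long holds}
From now on we also use the following hypothesis.

\begin{assumption}\label{as:2}
The map $F$ is of class $C^2$ near $(0,0)$.
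\end{assumption}

We can then write
\[
F(x,\xi)=Ax+D\xi+R(x,\xi),\qquad |R(x,\xi)|\le C(|x|^2+|\xi|^2),
\]
where the bound holds on bounded sets. For a linear plant and feedback, $D=BK$. Let $d$ be the number of unstable eigenvalues of $A$, let $E$ be the corresponding invariant subspace, and let $\Pi$ be the spectral projector onto $E$. Set
\[
A_c=A+D,\qquad\Phi(h)=\int_0^he^{As}\,ds,\qquad M(h)=I+\Phi(h)A_c.
\]
The matrix $M(h)$ is the linearization of $\varphi(h,\cdot)$ at the origin.

A \emph{word} is a finite sequence $\bh=(h_1,\dots,h_m)$ of \emph{letters} $h_j\ge\tau$. Its \emph{duration} is the sum of its letters. We write $\varphi(\bh,\xi)$ for the state reached from $\xi$ by successive holds of these lengths, and $M(\bh)=M(h_m)\cdots M(h_1)$. For words of bounded duration and small $\xi$, Gronwall's lemma shows that the state remains $O(|\xi|)$ and that
\begin{equation}\label{eq:lin}
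\varphi(\bh,\xi)=M(\bh)\xi+O(|\xi|^2).
\end{equation}
The same is true of a single hold shorter than $\tau$.

\begin{lemma}\label{lem:short}
Under Assumptions~\ref{as:1} and~\ref{as:2}:
\begin{enumerate}
\item there is $\mu>(1-\sigma)\kappa$ such that, for small $\xi$,
\[
V(\xi)\ge|\xi|^p/C\quad\text{and}\quad V(\varphi(\tau,\xi))\le e^{-\mu\tau}V(\xi);
\]
\item $A_c$ is Hurwitz and $M(\tau)^j\to0$ as $j\to\infty$;
\item if $d\ge1$ and $0<h\le\tau$, every eigenvalue of $M(h)$ has real part at least $1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\tau'\in(0,\tau]$ such that every hold from a small $\xi$ satisfies $|x|\ge|\xi|/2$ and $\gamma(|e|)\le\frac\sigma2\alpha(|x|)$ on $[0,\tau']$. Then $\dot V\le-(1-\frac\sigma2)\alpha(|x|)$ on $[0,\tau']$, and $\dot V\le-(1-\sigma)\alpha(|x|)$ on $[0,\tau]$. Integration gives (1), with $\mu=(1-\sigma)\kappa+\sigma\kappa\tau'/(2\tau)$.

Since $V$ is comparable to $|x|^p$, the map $\varphi(\tau,\cdot)$ and the flow of $\dot x=F(x,x)$ are locally exponentially stable. So are their linearizations, which proves (2).

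Let $d\ge1$. There are arbitrarily small $r>0$ with $\gamma(r)\ge\alpha(r)$. Otherwise, \eqref{eq:iss} with $e=-x$ would make $\dot x=F(x,0)$ stable, although its linearization $A$ has an unstable eigenvalue. Fix a unit vector $v$, and put $x=\varphi(h,sv)$ and $e=sv-x$ for small $s>0$. By \eqref{eq:tau}, $\gamma(|e|)\le\sigma\alpha(|x|)$, and in particular $x\neq0$. By continuity, there are arbitrarily small $s$ for which $|x|$ is one of the above values of $r$, and then $|e|<|x|$. Dividing by $s$ and passing to the limit gives $|v-M(h)v|\le|M(h)v|$. Thus $M(h)$ is invertible and $|M(h)^{-1}-I|\le1$. Each eigenvalue $z$ of $M(h)$ therefore satisfies $|1-z|\le|z|$, which is (3).
\end{proof}

In the linearized loop, the velocity during a hold from $\xi$ is $e^{At}A_c\xi$. It grows at most polynomially when $\Pi A_c\xi=0$. The next definition asks that such states can be reached by the choice of holding times alone.

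\begin{definition}
For $d\ge1$, a vector $v$ is \emph{steerable} if there is a continuous family of words $\bh(s)$ of a common length, indexed by the closed unit ball of $\R^d$, such that
\[
g(s)=\Pi A_cM(\bh(s))v\in E
\]
does not vanish on the boundary of the ball and has nonzero Brouwer degree at $0$. The loop is \emph{steerable} if $d=0$ or if every unit vector of $E$ is steerable.

The loop is \emph{nullable} if every $v\in\R^n$ satisfies $M(\bh)v=0$ for some word $\bh$ whose duration is bounded independently of $v$.
\end{definition}

For $d=1$, the degree condition means that $g$ has opposite signs at the two endpoints. In general, we use two standard facts~\cite{deimling}: a map of nonzero degree has a zero, and the degree is unchanged by a continuous perturbation that is smaller than $|g|$ on the boundary. In particular, steerable vectors form an open set, invariant under multiplication by nonzero scalars.

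The next proposition shows that a bounded number of executions can cover an arbitrarily long time, at a polynomial cost in the size of the state. Its proof is a shooting argument in the spirit of the classical methods of Wa\.zewski and Lyapunov--Perron.

\begin{proposition}\label{pro:park}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, and let the loop be steerable. Put $T_0=\max\{2,\tau\}$. There is an integer $q$ with the following property. For all $T\ge T_0$ and $0<|\xi|\le T^{-q}$, there is a word with at most $q$ letters and duration in $[T,qT]$, along which the solution from $\xi$ satisfies $|x|\le T^q|\xi|$.
\end{proposition}

\begin{proof}
If $d\geq1$, compactness gives finitely many families $\bh(\cdot)$ and $c>0$ such that, for every unit vector $v$ close enough to $E$, one of the families yields a map $g$ of nonzero degree with $|g|\ge c$ on the boundary.

Let $b$ be a large integer and $q\ge4b$. The constants below do not depend on $b$, $q$, $T$ or $\xi$. Put
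\[
r=|\xi|,\qquad\rho=T^br,\qquad\bar\rho=T^{2b}r.
\]
Then $\bar\rho^2\le r\le1$, so $|R|\le Cr$ whenever both arguments of $R$ have norm at most $\bar\rho$. Since $|e^{At}(I-\Pi)|\le C(1+t)^{n-1}$, every solution of $\dot x=Ax+D\zeta+O(r)$, $x(0)=\zeta$, satisfies
\begin{equation}\label{eq:cs}
|(I-\Pi)x(t)|\le CT^n(|\zeta|+r),\qquad0\le t\le T.
\end{equation}

\emph{Step 1: approaching $E$.} If the hold from $\xi$ satisfies $|x|\le\rho$ on $[0,T]$, the word $(T)$ has the required properties. Otherwise, let $h<T$ be the first time at which $|x|=\rho$, and put $v=\varphi(h,\xi)/\rho$. For large $b$ we have $h\ge\tau$, because $|x|\le Cr$ on $[0,\tau]$. By \eqref{eq:cs}, $|(I-\Pi)v|\le CT^{n-b}$. For large $b$, this is impossible if $d=0$. If $d\geq1$, it implies that one of the families $\bh(\cdot)$ applies to $v$.

\emph{Step 2: shooting.} By \eqref{eq:lin},
\[
\zeta(s):=\varphi(\bh(s),\rho v)=\rho M(\bh(s))v+O(r),
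\]
and $|x|\le C\rho\le\bar\rho$ along $\bh(s)$. Let $\pi$ be the nearest-point projection onto the ball of radius $\bar\rho$. Let $x_s$ solve
\[
\dot x=Ax+D\zeta(s)+R(\pi(x),\zeta(s)),\qquad x(0)=\zeta(s).
\]
This solution exists for all time and depends continuously on $s$. The function $y_s=\Pi(Ax_s+D\zeta(s))$ satisfies $\dot y_s=Ay_s+A\Pi R$ and $y_s(0)=\Pi A_c\zeta(s)$. Since $e^{-At}\Pi$ decays exponentially,
\[
e^{-AT}y_s(T)=\Pi A_c\zeta(s)+\int_0^Te^{-At}A\Pi R\,dt=\rho\bigl(g(s)+O(T^{-b})\bigr).
\]
For large $b$, the error term is smaller than $c$. Hence $y_s(T)=0$ for some $s$.

\emph{Step 3: removing the projection.} For this $s$, integration backward from $T$ gives $|y_s|\le Cr$ on $[0,T]$. As $A$ is invertible on $E$, we get $|\Pi x_s|\le C\rho$. Together with \eqref{eq:cs}, this gives $|x_s|\le CT^n\rho<\bar\rho$ for large $b$. Thus $\pi(x_s)=x_s$, and $x_s$ is the true hold from $\zeta(s)$ on $[0,T]$. The word $(h,\bh(s),T)$ has the required properties once $q$ is large enough.
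\end{proof}

\subsubsection{Number of executions}
We now specify the planner. A \emph{decision time} is an execution time at which no previously accepted word remains to be completed. At such a time, the planner may form a \emph{candidate} word, as described in the proof below. It accepts the candidate if the solution predicted by the model satisfies
\begin{equation}\label{eq:test}
(1+\theta+s)\,\gamma(|e(s)|)<\eta(s)
\end{equation}
at all times $s$ of the word, including the left limits at its executions. An accepted word is executed in full, because \eqref{eq:test} prevents the deadline \eqref{eq:deadline} from being reached. If no candidate is accepted, the planner proposes the single holding time $\tau$, which we call an \emph{ordinary hold}.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold. Let $\sigma\in(0,1)$ and $\eta_0,\theta\ge0$, let $\tau$ satisfy \eqref{eq:tau}, and let $\beta\in\mathcal K_\infty$ be locally Lipschitz. Put $\lambda=\limsup_{r\to0^+}\beta(r)/r$. In each of the following cases there is a planner for which the conclusions of Proposition~\ref{pro:stab} hold, together with the stated bound for every $x(0)\in\R^n$.
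\begin{enumerate}
\item[(a)] Suppose that $d\le1$, or more generally that the loop is steerable. If $\beta(r)=O(r^{1+\nu})$ as $r\to0$ for some $\nu>0$, then
\[
N(T)=O(\log T).
\]
\item[(b)] For the same loops and arbitrary $\beta$,
\[
\limsup_{T\to\infty}\frac{N(T)}T\le\frac{\lambda}{(1-\sigma)\kappa\,\tau}.
\]
\item[(c)] Suppose that $n=d=2$ and $\det M(h)=0$ for some $h>0$, or more generally that the loop is nullable. If $\lambda\le(1-\sigma)\kappa$, then
\[
N(T)=O(\log T).
\]
If moreover $F$ is linear, the state reaches the origin after finitely many executions.
\end{enumerate}
The implied constants may depend on $x(0)$.
\end{theorem}

\begin{proof}
Propositions~\ref{pro:one} and~\ref{pro:planar} below show that the explicit conditions imply steerability and nullability, respectively. We may assume that no execution occurs at the origin, since otherwise $N$ is bounded.

\emph{An acceptance criterion.} By Proposition~\ref{pro:stab}, $(x,\eta)\to0$. From some time on, every ordinary hold therefore lasts exactly $\tau$, satisfies $\dot\eta\ge-\beta(\eta)$ and ends with $\eta>0$. Accepted words also end with $\eta>0$. Fix a late decision time $t_*$, after which $x$ is small enough for Lemma~\ref{lem:short}, $V(x)<1$ and $0<\eta<1$. Let $\underline\eta$ solve
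\[
\dot{\underline\eta}=-\beta(\underline\eta)-\frac{\underline\eta}{1+t},\qquad\underline\eta(t_*)=\eta(t_*).
\]
This function is positive and decreases to zero. By \eqref{eq:test} and comparison, $\eta\ge\underline\eta$ after $t_*$. The same inequality holds along the prediction for a candidate, up to the first violation of \eqref{eq:test}. Consequently, a candidate formed at time $t\ge t_*$, with duration at most $\delta$ and along which $|x|\le\rho$, is accepted if
\begin{equation}\label{eq:accept}
(1+\theta+t+\delta)\,\gamma(2\rho)<\underline\eta(t+\delta).
\end{equation}

Put $L=-\log\underline\eta$. Since $\dot L=\beta(\underline\eta)/\underline\eta+1/(1+t)$, we have $L(t)\le\lambda t+o(t)$. In case (a), the function $z=(1+t)\underline\eta$ satisfies $\dot z\ge-Cz^{1+\nu}$, so $L(t)=O(\log t)$. At decision times, put $\ell(t)=-\log V(x(t))$. By Lemma~\ref{lem:short}, $\ell=-p\log|x|+O(1)$, and each ordinary hold increases $\ell$ by at least $\mu\tau$.

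\emph{Cases (a) and (b).} Let $\Theta(t)=(T_0+t)^2$ in case (a) and $\Theta(t)=T_0+\sqrt t$ in case (b). If $|x(t)|\le\Theta(t)^{-q}$, the candidate at time $t$ is a word given by Proposition~\ref{pro:park} for the horizon $\Theta(t)$. By \eqref{eq:power} and \eqref{eq:accept}, a candidate exists and is accepted whenever
\[
\ell(t)\ge U(t):=L(t+q\Theta(t))+C\log(2+t),
\]
for a suitable $C$. The function $U$ is increasing.

Let $s_1<s_2<\cdots$ be the times from $t_*$ on at which words are accepted. The word accepted at $s_j$ uses at most $q$ executions and decreases $\ell$ by at most $C\log(2+s_j)$. Let $N_0(T)$ be the number of ordinary holds that start in $[t_*,T]$. At the start of the last one, $\ell<U(T)$. Hence
\[
\mu\tau\,(N_0(T)-1)\le U(T)+C\sum_{s_j\le T}\log(2+s_j),
\]
and therefore
\[
N(T)\le\frac{U(T)}{\mu\tau}+C\sum_{s_j\le T}\log(2+s_j)+C.
\]
We also have $s_{j+1}\ge s_j+\Theta(s_j)$. In case (a), this gives $2+s_{j+1}\ge(2+s_j)^2$. The sum is then at most $2\log(2+T)$, and $U(T)=O(\log T)$. In case (b), the sum is $O(\sqrt T\log T)$, and $U(T)\le\lambda T+o(T)$. Both claims follow.

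\emph{Case (c).} Choose $\lambda'\in(\lambda,\mu)$, and $L_F$ such that $|F(x,\xi)|\le L_F(|x|+|\xi|)$ near the origin. Choose $\varepsilon>0$ with
\[
4pL_F\varepsilon\le1,\qquad6\varepsilon\lambda'\le1,\qquad(1-2\varepsilon\lambda')\mu>\lambda'.
\]
Let $\xi=x(t)$ and $\ell=\ell(t)$. If $\varepsilon\ell\ge\tau$, the candidate is $(\bh,\varepsilon\ell)$, where $\bh$ is a word of bounded duration with $M(\bh)\xi=0$.

By \eqref{eq:lin}, the state is $O(|\xi|^2)$ at the end of $\bh$. During the last hold, Gronwall's lemma gives
\[
|x|\le Ce^{L_F\varepsilon\ell}|\xi|^2\le C|\xi|^{7/4}.
\]
Take $t_*$ late enough. Then the candidate has duration in $[\varepsilon\ell,2\varepsilon\ell]$, satisfies $|x|\le C|\xi|$ throughout, and multiplies $\ell$ by at least $3/2$. Since $L(s)+\log(1+\theta+s)\le\lambda's+C$, condition \eqref{eq:accept} holds as soon as
\[
\Xi(t):=(1-2\varepsilon\lambda')\ell(t)-\lambda't
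\]
exceeds a fixed constant. An ordinary hold increases $\Xi$ by at least $((1-2\varepsilon\lambda')\mu-\lambda')\tau>0$. An accepted word increases it by at least $(\frac12-3\varepsilon\lambda')\ell\ge0$. So there are only finitely many ordinary holds. After the last one, the $j$th word lasts at least a fixed multiple of $(3/2)^j$ and has a bounded number of letters. This gives $N(T)=O(\log T)$. If $F$ is linear, the first accepted word brings the state exactly to the origin.
\end{proof}

\subsubsection{Choice of parameters}
With $\tau=\tau_S$, the rule \eqref{eq:rule} has the same guaranteed minimum inter-execution time on $S$ and the same inequality \eqref{eq:W} as the rule of~\cite{girard}.

The filter determines the guaranteed rate of convergence. For $\beta(r)=r^{1+\nu}$, as in case (a), inequality \eqref{eq:W} guarantees only polynomial decay, and the planned solution may converge more slowly than that of~\cite{girard}. For $\beta(r)=\lambda r$, the decay is eventually exponential, and case (b) makes the long-run execution rate arbitrarily small as $\lambda\to0$. Proposition~\ref{pro:lower}(3) shows that this trade-off cannot be avoided in general. In case (c), the trade-off disappears. If $\alpha(|x|)\ge\kappa V(x)$ globally, the choice $\beta(r)=(1-\sigma)\kappa r$, $\eta_0=0$ suggested in~\cite{girard} gives both
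\begin{equation}\label{eq:decay}
V(x(t))\le e^{-(1-\sigma)\kappa t}V(x(0))
\end{equation}
and $N(T)=O(\log T)$.

\begin{remark}
The planner uses the exact model, exact measurements and exact timing. We claim no robustness of the bounds on $N(T)$ and no bound on the cost of computing the words. An inaccurate planner does not endanger stability or the minimum inter-execution time, because Proposition~\ref{pro:stab} holds for every planner.
\end{remark}

\section{Conditions on the Linearized System}
\label{sec:3}

Assumptions~\ref{as:1} and~\ref{as:2} and condition \eqref{eq:tau} are in force in this section.

\subsection{Steerable and nullable loops}

The case $d=1$ rests on the following observation. A long hold drives the unstable coordinate away from zero, whereas ordinary holds bring it back, so its velocity must change sign. To apply the intermediate value theorem without using holds shorter than $\tau$, we need the two signs to occur for words of equal length.

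\begin{lemma}\label{lem:sign}
Let $l^\top A=al^\top$ with $a>0$. Suppose that $M(h)/\omega(h)\to wl^\top A_c$ as $h\to\infty$, for a vector $w$ and a positive function $\omega$. Suppose also that either $l^\top w>0$, or $l^\top w=0$ and $l^\top A_cw\neq0$. Then $G(\bh)=l^\top A_cM(\bh)w$ takes a positive and a negative value on two words of equal length.
\end{lemma}

\begin{proof}
Put $M=M(\tau)$ and $s_j=l^\top A_cM^jw$. We have $l^\top(M-I)=\phi\,l^\top A_c$, where $\phi=(e^{a\tau}-1)/a>0$. Since $M^j\to0$, telescoping gives
\[
\phi\sum_{j\ge0}s_j=-l^\top w.
\]
Under either hypothesis, some $s_j$ is negative.

Let $G_m$, $m\ge1$, be the restriction of $G$ to words with $m-1$ letters. Thus $s_{m-1}$ is a value of $G_m$. The function $M(\cdot)$ is analytic on $\R$ and $M(0)=I$, so $G_{m+1}\equiv0$ implies $G_m\equiv0$. Hence there is $m_0$ such that $G_m\not\equiv0$ exactly when $m\ge m_0$.

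Suppose that the conclusion fails. For $m\ge m_0$, the nonzero values of $G_m$ then have a common sign $\epsilon_m$. For any words $\bg$ and $\bh$,
\[
G(\bg,H,\bh)/\omega(H)\to G(\bg)G(\bh)\qquad(H\to\infty).
\]
Therefore $\epsilon_{i+j}=\epsilon_i\epsilon_j$ for $i,j\ge m_0$. In particular, $\epsilon_{2j}=1$ and $\epsilon_{i+2j}=\epsilon_i$. So $\epsilon_m$ depends only on the parity of $m$ and equals $1$ for even $m$. As some $s_j$ is negative, $\epsilon_m=(-1)^m$. It follows that $(-1)^js_j\le0$ for all $j\ge0$.

By Lemma~\ref{lem:short}(3), the monic real polynomial $\det(zI+M)=\sum_{j=0}^nc_jz^j$ is Hurwitz, so all $c_j$ are positive. The Cayley--Hamilton theorem for $-M$ gives
\[
\sum_{j=0}^nc_j(-1)^{i+j}s_{i+j}=0\qquad(i\ge0).
\]
No term is positive, so every $s_i$ is zero. This is a contradiction.
\end{proof}

\begin{proposition}\label{pro:one}
If $d\le1$, the loop is steerable.
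\end{proposition}

\begin{proof}
Let $d=1$, and let $a$ be the unstable eigenvalue. Write $\Pi=wl^\top$ with $|w|=1$ and $l^\top w=1$. Lemma~\ref{lem:sign} applies with $\omega(h)=(e^{ah}-1)/a$. The segment joining the two words that it provides shows that $w$ and $-w$ are steerable.
\end{proof}

The remaining results of this section are proved in the appendix.

\begin{proposition}\label{pro:planar}
If $n=d=2$, the loop is nullable if and only if $\det M(h)=0$ for some $h>0$.
\end{proposition}

For larger $d$, steerability can be checked through $d$ separate scalar equations. Suppose that the unstable eigenvalues $a_1>\dots>a_d$ are real and simple, with right and left eigenvectors $w_j$ and $l_j$ normalized by $l_j^\top w_j=1$. Put
\[
\Delta_j(\bh)=\det\bigl(l_i^\top A_cM(\bh)w_{i'}\bigr)_{1\le i,i'\le j}\quad(1\le j\le d),\qquad\Delta_0=\Delta_{d+1}=1.
\]
If the loop is steerable, every $\Delta_j$ with $1\le j\le d$ has a zero, because some word makes the first column vanish. The converse holds under nondegeneracy conditions.

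\begin{proposition}\label{pro:minors}
In this setting, suppose that $A$ and $D$ have no common invariant subspace other than $\{0\}$ and $\R^n$. Suppose that for each $j=1,\dots,d$ there is a word $\bh^j$, with letters larger than $\tau$, at which
\[
\Delta_j=0,\qquad\nabla\Delta_j\ne0,\qquad\Delta_{j-1}\Delta_{j+1}\ne0.
\]
Then the loop is steerable, and it is nullable if $d=n$. For every $n$, these hypotheses hold with $d=n$ on a nonempty open set of pairs $(A,D)$.
\end{proposition}

\subsection{Lower bounds}

We first show that the earlier rules can really need order $T$ executions, so that the improvement comes from the mechanism and not only from its analysis.

\begin{proposition}\label{pro:greedy}
Suppose also that $\gamma(r)\ge r^p/C$ for small $r$. Consider a solution with $x(t_i)\ne0$ for all $i$, generated by the static ETM, or by the dynamic ETM \eqref{eq:deadline} with $\theta=0$. Then its inter-execution times are bounded above. The same holds for $\theta>0$ if $|x(t_{i-1})|/|x(t_i)|$ is bounded.
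\end{proposition}

The next bounds hold for arbitrary execution times without finite accumulation points, even if they are chosen offline.

\begin{proposition}\label{pro:lower}
\leavevmode
\begin{enumerate}
\item Let $d=n$ and $\det M(h)\neq0$ for all $h>0$. There are $r_0,c>0$ such that every solution with $x(0)\ne0$ and $\sup_t|x(t)|\le r_0$ satisfies $\liminf_{T\to\infty} N(T)/T\ge c$.
\item For every real matrix $A$ with $d\ge2$, there is $D$ with $A+D$ Hurwitz such that, for $F(x,\xi)=Ax+D\xi$, every bounded solution starting outside a fixed subspace of codimension two satisfies $\liminf_{T\to\infty} N(T)/T>0$.
\item For $F(x,\xi)=\left[\begin{smallmatrix}-1&-1\\1&-1\end{smallmatrix}\right]\xi$, every solution satisfies
\[
|x(T)|\ge5^{-N(T)/2}(1+T)\,|x(0)|.
\]
\end{enumerate}
\end{proposition}

Part (1) and Theorem~\ref{th:main}(c) give a dichotomy for $n=d=2$: either logarithmically many executions suffice, or linearly many are needed to stay near the origin. Part (2) shows that $d\le1$ is the weakest condition on $A$ alone under which Theorem~\ref{th:main}(a) holds for all input matrices and stabilizing feedbacks.

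In part (3), every bounded nonzero solution needs $N(T)\ge2\log_5T-O(1)$. If $|x(T)|^2=O(e^{-\lambda T})$, it needs $\liminf N(T)/T\ge\lambda/\log5$. Hence neither the order $\log T$ in (a) nor the linear dependence on $\lambda$ in (b) can be improved in general. Adding a decoupled scalar loop with an unstable plant gives the same conclusions with $d=1$.

\section{Examples}
\label{sec:4}

The example of~\cite{tabuada,girard}, also studied in~\cite{gleizer}, is the linear loop with
\[
A=\begin{bmatrix}0&1\\-2&3\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad K=\begin{bmatrix}1&-4\end{bmatrix}.
\]
Assumption~\ref{as:1} holds with quadratic $V$, $\alpha$ and $\gamma$. The eigenvalues of $A$ are $1$ and $2$, and $Ke^{-As}B=3e^{-s}-7e^{-2s}$. Therefore
\[
\det M(h)=e^{3h}\Bigl(1+\int_0^hKe^{-As}B\,ds\Bigr)=\tfrac12e^h\bigl(e^{2h}-6e^h+7\bigr),
\]
which vanishes at $h=\log(3\pm\sqrt2)$. By Theorem~\ref{th:main}(c), the planned ETM brings every initial state to the origin with finitely many executions, while respecting \eqref{eq:decay} and the minimum inter-execution time of the static ETM.

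A word that annihilates the initial state $[10\ \ 0]^\top$ used in~\cite{girard} can be written explicitly. With $z=e^h$, the hold from this state is $10\,[\frac12+z-\frac12z^2\ \ \ z-z^2]^\top$. The kernel of $M(\log(3-\sqrt2))$ is the line $x_2=-(2+\sqrt2)x_1$. The two holding times
\[
h_1=\log\frac{3+\sqrt2+\sqrt{21+12\sqrt2}}{4+\sqrt2}\approx0.670,\qquad h_2=\log(3-\sqrt2)\approx0.461
\]
thus lead exactly to the origin. The planner executes a word of this kind once $\eta$ is large enough, relative to the state, for \eqref{eq:test} to hold.

As a nonlinear example, consider the inverted pendulum $\dot x_1=x_2$, $\dot x_2=\sin x_1+u$, with $k(x)=-\sin x_1-x_1-x_2$. The continuous closed loop is linear and Hurwitz, and $k$ is globally Lipschitz. So Assumption~\ref{as:1} again holds with quadratic functions. The eigenvalues of $A$ are $\pm1$, so $d=1$. Take $\beta(r)=r^2$ and $\theta=0$. By Proposition~\ref{pro:greedy}, the rule \eqref{eq:deadline} executes order $T$ times on every solution that is never sampled at the origin. With the same parameters, the planned rule executes $O(\log T)$ times.

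\section{Conclusion}

Using the dynamic triggering time of~\cite{girard} as a deadline preserves its stability and dwell-time guarantees and leaves room to steer the state by timing alone. Under the hypotheses of Theorem~\ref{th:main}(a) or (c), this reduces the guaranteed number of executions from linear to logarithmic. Lower bounds show that the threshold of one unstable eigenvalue and the planar determinant condition are sharp. We do not have a necessary and sufficient condition for a given loop with $n\ge3$ and $d\ge2$. The effect of noise and model errors on the number of executions also remains to be determined.

\section*{Appendix}

\subsection*{Proof of Proposition~\ref{pro:planar}}

A product of invertible matrices annihilates no nonzero vector, so the condition is necessary. Conversely, let $M(h_*)$ be singular. By Lemma~\ref{lem:short}(3), every holding time at which $M$ is singular exceeds $\tau$.

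Suppose first that $A$ and $A_c$ have a common real eigenvector. In a suitable basis, both are upper triangular, with diagonal entries $a_j>0$ and $c_j<0$, respectively. The $j$th diagonal entry of $M(h)$ is $1+c_j(e^{a_jh}-1)/a_j$, and it vanishes at some $h_j>\tau$. Then $M(h_1)M(h_2)=0$, and the loop is nullable.

Suppose now that there is no common real eigenvector. Let $\psi$ be a nonzero linear form with $\ker\psi\subset\ker M(h_*)$. It suffices to find, for each unit vector $v$, two words of equal length on which $\psi(M(\bh)v)$ has opposite signs. Indeed, these signs persist near $v$, so finitely many pairs of words serve the whole unit circle. The segment joining such a pair contains a word $\bh$ with $\psi(M(\bh)v)=0$, and then $M(\bh,h_*)v=0$.

If $A$ has nonreal eigenvalues $a\pm\mathrm ib$, we use
\begin{equation}\label{eq:M}
M(h)=e^{Ah}A^{-1}A_c-A^{-1}D.
\end{equation}
It gives $\psi(M(h)v)=\rho e^{ah}\cos(bh+\vartheta)+c$ with $\rho>0$. Both signs occur for large $h$.

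Assume finally that the eigenvalues of $A$ are real. Then $A$ is not scalar, since otherwise a nonzero vector of $\ker M(h_*)$ would be a common eigenvector. Hence $\Phi(h)/|\Phi(h)|\to wl^\top$, where $w$ and $l$ are right and left eigenvectors for the largest eigenvalue. If the eigenvalues are distinct, $l^\top w>0$. For a Jordan block, $l^\top w=0$, and $l^\top A_cw\ne0$ because $w$ is not an eigenvector of $A_c$. So Lemma~\ref{lem:sign} applies with $\omega=|\Phi|$.

For any nonzero form $\chi$ and any $y\ne0$, there is $h\ge\tau$ with $\chi(M(h)y)\neq0$. Otherwise, analyticity would give $\chi(y)=\chi(A_cy)=\chi(AA_cy)=0$, and $y$ would be a common eigenvector. We can thus choose letters $h'$ and $h''$ with $l^\top A_cM(h')v\ne0$ and $\psi(M(h'')w)\ne0$. As $H\to\infty$,
\[
\frac{\psi\bigl(M(h',H,\bh,H,h'')v\bigr)}{\omega(H)^2}\longrightarrow\psi\bigl(M(h'')w\bigr)\;G(\bh)\;l^\top A_cM(h')v.
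\]
Taking for $\bh$ the two words of Lemma~\ref{lem:sign} gives opposite signs for large $H$. \qed

\subsection*{Proof of Proposition~\ref{pro:minors}}

Put $\psi_i=l_i^\top A_c$ and $\phi_i(h)=(e^{a_ih}-1)/a_i$. We prove the following claim by induction on $j\le d$. There is a word $\bg$, with letters larger than $\tau$, at which the map $\bg\mapsto(\psi_iM(\bg)w_1)_{i\le j}$ vanishes and has surjective differential, and at which $c=\psi_{j+1}M(\bg)w_1\ne0$ if $j<d$.

For $j=1$, take $\bg=\bh^1$. If $d>1$, then $c\ne0$ because $\Delta_2(\bh^1)\neq0$.

Assume the claim for some $j<d$. The implicit function theorem gives a smooth family $\bg(z)$, for $z$ near $0$ in $\R^j$, with $\bg(0)=\bg$ and $\psi_iM(\bg(z))w_1=z_i$ for $i\le j$. As $H\to\infty$,
\[
M(H)=\sum_{i\le j+1}\phi_i(H)\,w_i\psi_i+o(\phi_{j+1}(H)).
\]
Substitute $z_i=c\,u_i\,\phi_{j+1}(H)/\phi_i(H)$. Then
\[
\frac{M(\bg(z),H)w_1}{c\,\phi_{j+1}(H)}\longrightarrow\sum_{i\le j}u_iw_i+w_{j+1}
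\]
in the $C^1$ sense on bounded sets of $u\in\R^j$. Append the word $\bh(s)=\bh^{j+1}+s\nabla\Delta_{j+1}(\bh^{j+1})$, for small $s\in\R$, and apply $\psi_1,\dots,\psi_{j+1}$. The limiting map is $(u,s)\mapsto Y(s)[u^\top\ 1]^\top$, where $Y(s)$ is the matrix defining $\Delta_{j+1}(\bh(s))$.

Since $\Delta_j(\bh^{j+1})\ne0$, the first $j$ components of this map have invertible derivative in $u$ and vanish along a smooth curve $u=u(s)$. On this curve, the last component is the Schur complement $\Delta_{j+1}/\Delta_j$, which has a simple zero at $s=0$. So $(u(0),0)$ is a zero with invertible Jacobian, and it persists for large $H$. If $j+1<d$, the form $\psi_{j+2}$ does not vanish on the limiting vector at this zero, since otherwise $\Delta_{j+2}(\bh^{j+1})=0$. This property also persists, and the induction is complete.

For $j=d$, restricting to a small $d$-dimensional disc of words on which the differential is invertible gives degree $\pm1$. So $w_1$ is steerable.

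Let $v\ne0$. The span of the vectors $M(\bh)v$, over all words including the empty one, is invariant under $M(h)$ for $h\ge\tau$. By analyticity, it is invariant under $M'(0)=A_c$ and $M''(0)=AA_c$. As $A_c$ is invertible, it is invariant under $A$ and $D$, so it equals $\R^n$. Hence $\psi_1M(\bg)v\ne0$ for some word $\bg$. For large $H$, the direction of $M(\bg,H)v$ is close to that of $\pm w_1$. This vector is then steerable, and so is $v$. If $d=n$, then $\Pi A_c$ is invertible, and compactness of the unit sphere gives nullability.

For the last assertion, take $A=\operatorname{diag}(a_1,\dots,a_n)$ and $A_c=-I+\varepsilon J$, where all entries of $J$ equal $1$ and $\varepsilon>0$ is small. The invariant subspaces of $A$ are coordinate subspaces, and $J$ preserves no nontrivial one. The matrix $A_cM(h)$ has diagonal entries $\phi_i(h)-1+O(\varepsilon)$ and off-diagonal entries $\varepsilon(1-\phi_i(h)-\phi_{i'}(h))+O(\varepsilon^2)$. Define $h_j$ by $\phi_j(h_j)=1$; these numbers are distinct. Then $\Delta_j$ has a simple zero at $h_j+O(\varepsilon)$, where $\Delta_{j-1}\neq0$. For $j<n$, a Schur complement gives at that zero
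\[
\Delta_{j+1}/\Delta_{j-1}=-\varepsilon^2\phi_{j+1}(h_j)^2+O(\varepsilon^3)\ne0.
\]
There $M$ has an eigenvalue close to $0$, so the letter exceeds $\tau$ by Lemma~\ref{lem:short}(3). All these properties persist under small perturbations of $(A,D)$. \qed

\subsection*{Proof of Proposition~\ref{pro:greedy}}

On $[t_i,t_{i+1})$, one of $|x|$ and $|e|$ is at least $|x(t_i)|/2$. Hence $\alpha(|x|)+\gamma(|e|)\ge|x(t_i)|^p/C$. For the dynamic ETM, \eqref{eq:W}, \eqref{eq:filter} and $\eta\ge0$ give
\[
\int_{t_i}^{t_{i+1}}\alpha(|x|)\,dt\le\frac{W(t_i)}{1-\sigma},\qquad
\int_{t_i}^{t_{i+1}}\gamma(|e|)\,dt\le\eta(t_i)+\frac{\sigma W(t_i)}{1-\sigma}.
\]
Therefore $t_{i+1}-t_i\le C\bigl(1+\eta(t_i)/|x(t_i)|^p\bigr)$. For $i\ge1$, the triggering condition gives $\eta(t_i)\le\theta\gamma(|x(t_{i-1})-x(t_i)|)$, and the claim follows from \eqref{eq:power}. For the static ETM, the two integral bounds hold with $V$ in place of $W$ and $0$ in place of $\eta$. \qed

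\subsection*{Proof of Proposition~\ref{pro:lower}}

(1) Let $P$ be the positive definite solution of $A^\top P+PA=I$, and put $|x|_P^2=x^\top Px$. For large $K_0$ and small $r_0$, a hold from $\xi$ inside the ball of radius $r_0$ satisfies
\[
\tfrac{d}{dt}|x|_P^2=|x|^2+2x^\top P\bigl(D\xi+R(x,\xi)\bigr)\ge\tfrac12|x|^2
\]
whenever $|x|_P\ge K_0|\xi|_P$. Once this threshold is reached, $|x|_P$ thus grows at least at a fixed exponential rate $b>0$. By \eqref{eq:M}, there is $H$ with $|M(H)v|_P\ge2K_0|v|_P$ for all $v$. Also, $M(h)^{-1}$ is bounded on $[0,H]$. After decreasing $r_0$, estimate \eqref{eq:lin} shows that $|x|_P\ge|\xi|_P/C$ on $[0,H]$ and that the threshold is reached by time $H$. So there is $c_0\in(0,1)$ such that every hold inside the ball satisfies $|\varphi(h,\xi)|_P\ge c_0e^{bh}|\xi|_P$. Multiplying over the holds gives
\[
|x(T)|_P\ge c_0^{N(T)}e^{bT}|x(0)|_P.
\]
The claim follows with $c=b/\log(1/c_0)$. For linear $F$, scaling extends it to all bounded solutions with $x(0)\ne0$.

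(2) The unstable subspace of $A^\top$ contains a real invariant plane. In suitable coordinates, $A$ is therefore block lower triangular, with a leading $2\times2$ block $A_1$ whose eigenvalues are both unstable. Choose $D$ so that $A+D=\operatorname{diag}(Z,-I)$, with $Z$ Hurwitz. The first two coordinates then form an autonomous loop with hold matrix $(Z^{-1}+\Phi_1(h))Z$, where $\Phi_1(h)=\int_0^he^{A_1s}ds$. By (1), it suffices to choose $Z$ so that $Z^{-1}+\Phi_1(h)$ is never singular.

If the eigenvalues of $A_1$ are not real, identify $A_1$ with multiplication by a complex number $a$. Choose $z$ with positive real part outside the curve $\{(e^{ah}-1)/a:h\ge0\}$, and let $Z^{-1}$ be multiplication by $-z$.

If they are real, take $A_1$ upper triangular with a non-negative off-diagonal entry. Then $\Phi_1=\left[\begin{smallmatrix}\phi_1&\chi\\0&\phi_2\end{smallmatrix}\right]$ with $\chi\ge0$ and $\phi_1,\phi_2\to\infty$. For the Hurwitz matrix $Z^{-1}=\left[\begin{smallmatrix}-1&b\\-b&-1\end{smallmatrix}\right]$,
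\[
\det(Z^{-1}+\Phi_1)=(\phi_1-1)(\phi_2-1)+b(b+\chi).
\]
The first term is bounded below, so the determinant is positive for all $h\geq0$ when $b$ is large.

(3) A hold of length $h$ multiplies $|x|^2$ by
\[
(1-h)^2+h^2=\tfrac15\bigl((1+h)^2+(2-3h)^2\bigr)\ge\tfrac15(1+h)^2.
\]
Multiply over the $N(T)$ holds in $[0,T]$, the last one truncated at $T$, and use $\prod_i(1+h_i)\ge1+T$. \qed

\end{document}
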